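# Differentially Private Relative-Error Quantiles in Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alabi, Ben-Eliezer and Chaturvedi showed that a quantile of a length-$n$ stream over a universe $\mathcal X$ can be released under $\epsilon$-differential privacy, with rank error $\alpha n$ and failure probability $\beta$, by storing $O\big(\frac{\log(|\mathcal X|/\beta)\log(\alpha\epsilon n)}{\alpha\epsilon}\big)$ items. We strengthen the guarantee to *relative* error and reduce the space. For a given target rank $r$, our one-pass $\epsilon$-differentially private algorithm has rank error
$$\alpha\min\{r,n-r\}+O\big(\epsilon^{-1}\log(|\mathcal X|/\beta)\big)$$
and uses $O(\alpha^{-1}\log(|\mathcal X|/\beta)+\log n)$ *bits*. The additive term is optimal even with unlimited memory. In the usual parameter range, the space is optimal even without privacy. We also handle a target chosen after the stream, again in optimal space, and we release all quantiles with relative error at a further cost that is at most doubly logarithmic. The algorithms rest on a multilevel sampling sketch whose worst-case sensitivity is far too large for the standard privacy analysis. We prove privacy by interpolating between the sketches of neighboring streams.

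## 1 Introduction

The quantiles of greatest interest often lie in the tails of the data. Examples are the 99.9th percentile of a latency distribution, or a threshold that clips only a few outliers. A rank error of $\alpha n$ says little about an element whose rank is below $\alpha n$. The streaming literature therefore studies *relative error*, where the error allowed at rank $r$ is $\alpha r$, and symmetrically at the upper end.

Tail values also tend to be the most sensitive, so it is natural to require differential privacy (DP). Alabi, Ben-Eliezer and Chaturvedi [ABC23] initiated the study of private quantiles in small space. Their main theorem gives an $\epsilon$-DP algorithm that, for $n=\Omega(\log(|\mathcal X|/\beta)/(\alpha\epsilon))$, returns one quantile with rank error $\alpha n$ while storing
$$O\!\left(\frac{\log(|\mathcal X|/\beta)\,\log(\alpha\epsilon n)}{\alpha\epsilon}\right)$$
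items. They leave private relative-error quantiles as an open problem.

To our knowledge, the later private sketches with worst-case guarantees also have uniform error. No improvement to such sketches can settle the problem, since a sketch with error $\alpha r$ at every rank needs $\Omega(n/(\alpha r))$ words. This leads to the following question.

> *Can a private one-pass algorithm achieve relative rank error, with the memory of the best non-private algorithm and the additive error of the best offline private algorithm?*

### 1.1 Our Contributions

We show that it can for a single quantile, and we come close for all quantiles. Let $L=\Theta(\log(|\mathcal X|/\beta))$ and $S=\log(2+\alpha\epsilon n/L)$. A *word* has $\Theta(\log(n|\mathcal X|/\beta))$ bits.

1. For a target rank $r$ known in advance, `DPExpDigest` has error $\alpha\min\{r,n-r\}+O(L/\epsilon)$. It uses $O(L/\alpha+\log n)$ bits, which is $O(1/\alpha)$ words (Theorem 4.5).
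2. If neither $n$ nor $r$ is known in advance, $O(S/\alpha)$ words give the same error, and $O(1/\alpha)$ words give the uniform guarantee of [ABC23] (Theorem 4.5).
3. `DPTreeDigest` releases all quantiles at once with relative error $\alpha$. For constant $\beta$, its additive error is $O((\log|\mathcal X|+\log^2\frac1\alpha)/\epsilon)$ and it uses $O(\gamma S/\alpha)$ words. The factor $\gamma$ is at most doubly logarithmic in $S/\alpha$, and it is constant for large universes (Theorem 4.9).

The space bounds hold in the worst case, and the privacy is pure. Section 5 shows by standard arguments that the first two results are tight.

The sketch rounds each item at several resolutions. It estimates a rank by a telescoping sum of differences between consecutive roundings, and it samples each difference at its own rate. The finest resolution has about $L/\alpha$ nodes and costs $O(1)$ bits per node. One sampled item can move the estimate by much more than $1/\epsilon$, and inserting one item can change how many other items are rounded. The main step of the analysis shows that these effects cancel to first order over the sampling, and that the remainder decays geometrically across resolutions.

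## 2 Related Work

### 2.1 Quantile Approximation of Streams and Sketches

For uniform error, the optimal comparison-based sketches are those of Greenwald and Khanna [GK01] and of Karnin, Lang and Liberty [KLL16]. Over a known universe, Gupta, Singhal and Wu [GSW24] achieve $O(1/\alpha)$ words by recursively compressing an "eager" form of the q-digest [SBAS04]. We borrow their eager insertion rule, and their observation that the resulting tree takes $O(1)$ bits per node. In place of their recursion we use random capacities and a telescoping estimator in the style of multilevel Monte Carlo [Gil08].

For relative error at all ranks, $\Omega(\alpha^{-1}\log(\alpha n))$ words are necessary [CKLTV23]. The q-digest variant of [CKMS06] exceeds this bound by a factor $\log|\mathcal X|$. Following [CKLTV23, GSWY25], Domes and Veselý [DV26] come within a factor $O(\log\frac1\alpha+\log\log(\alpha n))$ for one query and constant failure probability. Their sketch is comparison-based and mergeable, which ours is not. None of these sketches is private. Treating each scale of ranks separately and discarding large items are standard ideas in this line of work [GZ03, GSWY25].

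### 2.2 Differential Privacy

**Private quantiles in small space:** The closest works are [ABC23] and the note of Kaplan and Stemmer [KS21], who sanitize the stream block by block. Under pure DP, a block holds $\Omega(\log|\mathcal X|/(\alpha\epsilon))$ items. Subsampling removes the factor $1/\epsilon$ once $n\gtrsim1/(\alpha^2\epsilon)$, and approximate DP greatly reduces the dependence on $|\mathcal X|$. Zhao et al. [ZQR+22] privatize a dyadic linear sketch under concentrated DP. All of these results have uniform error. The space lower bounds of [ELM26] concern user-level privacy under continual release, and do not apply to our model.

**Offline mechanisms:** The exponential mechanism [MT07, Smi11] finds one quantile with error $O(L/\epsilon)$. For all quantiles, Dwork et al. [DNRR15] partition the universe privately and then apply the binary tree mechanism [DNPR10, CSS11]. Section 4.2 follows the same plan. The squared logarithm in the error of the tree mechanism was recently shown to be necessary for pure-DP prefix sums [BDL26, HL26].

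## 3 Preliminaries and Notation

Throughout, $\alpha,\epsilon\in(0,1]$, $\beta\in(0,1/3]$, and $\log$ has base 2. We take $\mathcal X=\{1,\dots,U\}$ with $U=2^h\ge2$. This loses nothing: one can pad the universe and replace a padded output by the largest true element. We set $L=\lceil\log(U/\beta)\rceil+5$.

We use two tail bounds. If $N$ is a sum of independent $[0,1]$-valued variables with mean $\mu$, then Markov's inequality for $e^{\pm N}$ gives
$$\Pr[N\ge2\mu+t]\le e^{-t},\qquad \Pr[N\le\mu/2-t]\le e^{-t}.\tag{1}$$
A geometric variable $c\in\{1,2,\dots\}$ with mean $B$ satisfies $\mathbb E e^{c/2B}=\frac{1/B}{e^{-1/2B}-1+1/B}\le2$. Hence, for at most $k$ independent such variables,
$$\Pr\Big[\sum_i c_i/B_i\ge2(k+t)\Big]\le e^{-t}.\tag{2}$$

### 3.1 Differential Privacy

**Definition 3.1** ([DMNS06]). Two streams of equal length are *neighbors* if they differ in one position. A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]$ for all neighbors $X,X'$ and all events $E$.

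Two neighbors arise from a common shorter stream by one insertion each. So it suffices to bound the privacy loss of an insertion in both directions, and double it.

The next lemma is folklore (see, e.g., [BV18]). It lets us analyze an ideal mechanism and implement only an approximation to it.

**Lemma 3.2.** *Let $\mathcal M$ be $\epsilon/2$-DP with finite range $\mathcal O$, and suppose that it fails with probability at most $\beta/4$. Let $\mathcal A$ be within total variation distance $\epsilon\beta/(16|\mathcal O|)$ of $\mathcal M$ on every input. Output a uniform element of $\mathcal O$ with probability $\beta/2$, and the output of $\mathcal A$ otherwise. The result is $\epsilon$-DP and fails with probability at most $\beta$.*

*Proof.* Mix $\mathcal M$ with the uniform distribution in the same way. Both mixtures give every output probability at least $u=\beta/(2|\mathcal O|)$, and the two probabilities differ by at most $\epsilon u/8$. Their ratio thus lies in $[e^{-\epsilon/8},e^{\epsilon/8}]$, so the privacy loss is at most $\epsilon/2+\epsilon/4$. The failure probability is at most $\beta/2+\beta/4+\beta/16$. ∎

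### 3.2 Quantile Approximation

**Definition 3.3.** For a stream $X=(x_1,\dots,x_n)$ and $x\in\{0,\dots,U\}$, let $R(x)=|\{i:x_i\le x\}|$. The *error* of $x\in\mathcal X$ for a target rank $r\in\{0,\dots,n\}$ is
$$\operatorname{err}(x,r)=\max\{0,\ r-R(x),\ R(x-1)-r\}.$$

Thus $x$ is an $\alpha$-approximate $q$-quantile in the sense of [ABC23] exactly when $\operatorname{err}(x,\lceil qn\rceil)\le\alpha n$. For every $r$, some element has error zero.

### 3.3 Non-private Quantile Streaming

Take the binary tree of dyadic intervals of $\mathcal X$. Below each leaf, attach an infinite path of nodes that carry the same singleton interval. Let $\ell(v)$ be the left endpoint of the interval of node $v$. It is nondecreasing in preorder. A node *straddles* $x$ if its interval contains both $x$ and $x+1$. At most $h$ nodes straddle any $x$.

A *digest* gives each node a positive integer capacity. A node is *closed* when its load equals its capacity. Item $i$ is placed at the topmost non-closed node $v(i)$ whose interval contains $x_i$. We round the item to $\ell(v(i))$, and write $\phi_i(x)=\mathbf 1[\ell(v(i))\le x]$. We call a function of the form $\mathbf 1[\ell\le\cdot\,]$ a *step*.

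**Lemma 3.4.** *Fix any capacities.*

1. *$\phi_i(x)=\mathbf 1[x_i\le x]$ unless $v(i)$ straddles $x$.*
2. *Insert one item anywhere in the stream. Let $\phi_i'$ be the resulting functions, and set $\phi_i\equiv0$ for the new item. Then the final loads increase by one unit at a single node, so $\sum_i(\phi'_i-\phi_i)$ is a step. Moreover, $\phi_i'\ne\phi_i$ for at most $h+1$ items, and $\sum_i|\phi_i'(x)-\phi_i(x)|\le2$ for every $x$.*

*Proof.* We have $\ell(v(i))\le x_i$, so the indicators in part 1 differ only if $\ell(v(i))\le x<x_i$.

For part 2, suppose the new item is placed at $u_0$. We claim that from then on, the new loads exceed the old ones by one unit at a single node $u$, initially $u_0$. Indeed, a later item is placed identically in the two runs, unless the old run places it at $u$ and $u$ is closed in the new run. In that case the new run places it at a proper descendant of $u$, and the extra unit moves there.

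So the extra unit visits a descending chain $u_0,u_1,\dots,u_k$, and the $t$-th displaced item has
$$\phi_i(x)-\phi'_i(x)=\mathbf 1[\ell(u_{t-1})\le x<\ell(u_t)].$$
These intervals are disjoint. The $t$-th one is empty if $u_{t-1}$ carries a singleton, so at most $h$ are nonempty. The new item adds one to each count. ∎

A *$B$-digest* has independent geometric capacities of mean $B$. By memorylessness it needs no load counters: each item closes its node with probability $1/B$, independently of the past. We call the items that do so *closers*. The closed nodes are exactly the nodes that the closers alone would fill in a digest with unit capacities. That is, they form a digital search tree [CE70].

**Definition 3.5 (Multilevel sketch).** Let $1\le w\le b$ be powers of two, and let $K=4^J$ with $J\ge1$. For $j=0,\dots,J$, set
$$B_j=2^jb,\qquad w_j=\max\{1,w/4^j\},$$
and run an independent $B_j$-digest on the whole stream. Let $\phi_{ij}$ be the step of item $i$ in digest $j$. Put $\phi_{i,J+1}\equiv0$ and $g_{ij}=\phi_{ij}-\phi_{i,j+1}$. With independent bits $\xi_{ij}\sim\mathrm{Bernoulli}(1/w_j)$, define
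$$\hat R(x)=\sum_{j=0}^J\sum_{i}w_j\,\xi_{ij}\,g_{ij}(x).$$

**Lemma 3.6.** *For every $\tau\ge h$, with probability at least $1-4Ue^{-\tau}$,*
$$|\hat R(x)-R(x)|\le17\tau b+R(x)/K\quad\text{for all }x.\tag{3}$$

*Proof.* We have $\hat R(0)=0$, so fix $x\ge1$. Let $D_j$ be the total capacity of the nodes that straddle $x$ in digest $j$. By (2), except with probability $\sum_je^{-\tau-j}\le2e^{-\tau}$, we have $D_j\le2B_j(2\tau+j)$ for all $j$. Fix such capacities.

The mean of $\hat R(x)$ telescopes to $\sum_i\phi_{i0}(x)$, which is within $D_0\le4\tau b$ of $R(x)$. By Lemma 3.4(1), $\sum_ig_{ij}(x)^2$ is at most $D_j+D_{j+1}$ for $j<J$, and at most $R(x)+D_J$ for $j=J$. Since $\operatorname{Var}(w_j\xi_{ij})=w_j-1\le b4^{-j}$, the variance of $\hat R(x)$ is
$$V\le\frac{bR(x)}K+5b\sum_j4^{-j}D_j\le\frac{bR(x)}K+60\tau b^2.$$
Each summand is within $b$ of its mean. By Bernstein's inequality, except with probability $2e^{-\tau}$, the deviation from the mean is at most $\sqrt{2V\tau}+\frac23\tau b\le R(x)/K+13\tau b$. A union bound over $x$ finishes the proof. ∎

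We store only the part of the sketch that concerns small ranks.

**Lemma 3.7.** *Given $M,\tau\ge1$, a one-pass algorithm can maintain a horizon $\zeta\in\{0,\dots,U\}$ and the exact values $\hat R(x)$ for all $x\le\zeta$. After $t$ items it always uses*
$$O\Big(\big(\min\{t/b,M\}+hJ^2+\tau+\log(tb)\big)\log(2b/w)\Big)$$
*bits. With probability at least $1-e^{-\tau}$, every $x$ with $R(x)\le Mb$ satisfies $x\le\zeta$ at the end of the stream.*

The data structure and the proof are in Appendix A.

## 4 Differentially Private Algorithms

We present two mechanisms on top of the multilevel sketch:

1. `DPExpDigest` (Algorithm 1) releases one quantile by a smoothed exponential mechanism.
2. `DPTreeDigest` (Algorithm 2) releases all quantiles at one scale by a private partition and a noisy binary tree.

Both privacy proofs use the following identity. It is an instance of the size-bias coupling from Stein's method [GR96].

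Fix the capacities, and let $X'$ be $X$ with one item inserted. Mark the quantities for $X'$ with a prime. Use the same bits $\xi_{ij}$ in both runs, and set $g_{ij}\equiv0$ for the new item. Let $d_{ij}=g'_{ij}-g_{ij}$. By Lemma 3.4(2),
$$\psi:=\sum_{i,j}d_{ij}\ \text{ is a step},\qquad\sum_i|d_{ij}(x)|\le4\ \text{ for all }j,x.\tag{4}$$
For $s\in[0,1]$ define
$$Y_s=(1-s)\hat R+s\hat R',\qquad\eta_{ij}=(1-\xi_{ij})\,w_j\,\big((1-s)g_{ij}+sg'_{ij}\big).$$
We write $\partial_df$ for the derivative of $f$ in direction $d$.

**Lemma 4.1.** *Let $f$ be a smooth function on $\mathbb R^{\{0,\dots,U\}}$, and let $p(s)=\mathbb E_\xi f(Y_s)$. Then*
$$p'(s)=\mathbb E\,\partial_\psi f(Y_s)+\sum_{j:\,w_j>1}\ \sum_i\mathbb E\big[\partial_{d_{ij}}f(Y_s+\eta_{ij})-\partial_{d_{ij}}f(Y_s)\big].$$

*Proof.* Differentiating gives $p'(s)=\sum_{i,j}\mathbb E[w_j\xi_{ij}\,\partial_{d_{ij}}f(Y_s)]$. Multiplying by $w_j\xi_{ij}$ inside an expectation is the same as conditioning on $\xi_{ij}=1$. By independence, this is the same as resetting that bit to 1, which turns $Y_s$ into $Y_s+\eta_{ij}$. Now add and subtract $\sum_{i,j}\mathbb E\,\partial_{d_{ij}}f(Y_s)=\mathbb E\,\partial_\psi f(Y_s)$. Levels with $w_j=1$ have $\eta_{ij}=0$ and drop out. ∎

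We will take $f$ to be the probability, or density, of a fixed output. A bound $|p'|\le cp$ then gives $e^{-c}\le p(1)/p(0)\le e^c$. The capacities are independent of the data, so this bound survives averaging over them. We will also use $\sum_{j:w_j>1}w_j\le\frac43w$.

### 4.1 `DPExpDigest`: Exponential Mechanism Based Approach

**Choosing a smooth score:** The usual score is the distance from $r$ to the estimated rank interval of a candidate. Its derivative jumps, so the differences in Lemma 4.1 need not be small. We replace the maximum in Definition 3.3 by a soft maximum. For a vector $Y$ and $\lambda=6b$, let
$$\omega_x(Y)=\frac1{1+e^{(r-Y(x))/\lambda}+e^{(Y(x-1)-r)/\lambda}},\qquad P_x(Y)=\frac{\omega_x(Y)}{\sum_{y\in\mathcal X}\omega_y(Y)}.$$

> **Algorithm 1: `DPExpDigest`, ideal version**
>
> **Input:** stream $X$, parameters $b$ and $K$, target rank $r$.
>
> 1. Build the multilevel sketch with $w=b$.
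> 2. Output $x\in\mathcal X$ with probability $P_x(\hat R)$.

**Outline:** Lemmas 4.2 and 4.3 establish privacy and accuracy when the whole sketch is available. Lemma 4.4 implements the mechanism in bounded space, and Theorem 4.5 sets the parameters.

**Lemma 4.2.** *Algorithm 1 is $(8/b)$-DP.*

*Proof.* Fix an output $o$ and let $f=P_o$. Put $\pi_x^+=\omega_xe^{(r-Y(x))/\lambda}$ and $\pi_x^-=\omega_xe^{(Y(x-1)-r)/\lambda}$, so that $\pi_x^++\pi_x^-\le1$. Then
$$\partial_d\ln\omega_x=\frac{\pi_x^+d(x)-\pi_x^-d(x-1)}\lambda,\qquad\partial_df=P_o\Big(\partial_d\ln\omega_o-\sum_yP_y\,\partial_d\ln\omega_y\Big).$$
Hence
$$\partial_df(Y)=\frac1\lambda\sum_k\pm\,\mu_k(Y)\,d(y_k),$$
where the signs and the points $y_k$ do not depend on $Y$ or $d$, and $\mu_k$ ranges over the positive functions $P_o\pi_o^\pm$ and $P_oP_y\pi_y^\pm$. In particular, $\sum_k\mu_k\le2f$.

In the supremum norm, $\ln\omega_x$ is $(1/\lambda)$-Lipschitz, so $\ln P_x$ and $\ln\pi_x^\pm$ are $(2/\lambda)$-Lipschitz. Each $\ln\mu_k$ is therefore $(1/b)$-Lipschitz. Since $\|\eta_{ij}\|_\infty\le w_j\le b$, and $e^u-1\le2u$ on $[0,1]$,
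$$|\mu_k(Y_s+\eta_{ij})-\mu_k(Y_s)|\le\frac{2w_j}b\,\mu_k(Y_s).$$
Lemma 4.1 and (4) now give
$$|p'(s)|\le\frac1\lambda\,\mathbb E\sum_k\mu_k(Y_s)\Big(1+\sum_{j:w_j>1}\frac{2w_j}b\sum_i|d_{ij}(y_k)|\Big)\le\frac{2p(s)}{6b}\Big(1+\frac{32}3\Big)\le\frac4b\,p(s).$$
So an insertion has privacy loss at most $4/b$. ∎

**Lemma 4.3.** *For every $\tau\ge h$, with probability at least $1-7Ue^{-\tau}$, the output $\hat x$ of Algorithm 1 satisfies $\operatorname{err}(\hat x,r)\le54\tau b+3r/K$.*

*Proof.* Assume (3). Let $A=17\tau b+r/K$ and $E(x)=\max\{0,r-\hat R(x),\hat R(x-1)-r\}$. Then $\frac13e^{-E(x)/\lambda}\le\omega_x(\hat R)\le e^{-E(x)/\lambda}$. By (3), an element of error zero has $E\le A$. Hence
$$\sum_x\omega_x(\hat R)\ge\tfrac13e^{-A/\lambda},\tag{5}$$
and $E(\hat x)\le A+\lambda\tau$ except with probability $3Ue^{-\tau}$.

Applying (3) at $\hat x$ and at $\hat x-1$ shows that both $(1+\frac1K)(r-R(\hat x))$ and $(1-\frac1K)(R(\hat x-1)-r)$ are at most $A+E(\hat x)$. As $K\ge4$, the error is at most $\frac43(2A+6\tau b)\le54\tau b+3r/K$. ∎

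**Lemma 4.4.** *Let $b\ge16/\epsilon$. There is a one-pass $\epsilon$-DP algorithm that receives a target $r\le\min\{n,KLb\}$ after the stream, and has error at most $57Lb$ with probability at least $1-\beta$. After $t$ items it uses $O(\min\{t/b,KL\}+LJ^2+\log(tb))$ bits.*

*Proof.* Algorithm 1 is $\epsilon/2$-DP. By Lemma 4.3 with $\tau=L$, its error exceeds $57Lb$ with probability at most $\beta/4$. By Lemma 3.2, it suffices to simulate it within total variation distance $\epsilon\beta/(16U)$.

Let $\tau=\lceil\log(144U^2/(\epsilon\beta))\rceil=O(L+\log b)$ and $M=2KL+54\tau$, and run the algorithm of Lemma 3.7. At the end, set $Y(x)=\hat R(x)$ for $x\le\zeta$ and $Y(x)=+\infty$ for $x>\zeta$. Sample $x$ with probability $P_x(Y)$.

Except with probability $(4U+1)e^{-\tau}$, both (3) and the last conclusion of Lemma 3.7 hold. Then every $x>\zeta$ satisfies
$$\hat R(x)\ge\tfrac34Mb-17\tau b\ge r+A+\lambda\tau,$$
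with $A$ as in Lemma 4.3. Passing from $\hat R$ to $Y$ has the following effect on the weights.

- For $x\le\zeta$, the weight is unchanged.
- For $x=\zeta+1$, it changes by at most $e^{(r-\hat R(x))/\lambda}$.
- For $x>\zeta+1$, it drops to zero from at most $e^{(r-\hat R(x-1))/\lambda}$.

So each weight changes by at most $e^{-A/\lambda-\tau}$. By (5), the output distribution moves by at most $3Ue^{-\tau}$.

To sample, rescale by the largest weight and scan $\mathcal X$ with $O(\tau)$ bits of precision. This adds at most $e^{-\tau}$ to the distance, and it fits in the stated space. The total distance is at most $9Ue^{-\tau}\le\epsilon\beta/(16U)$. ∎

The weights are constant between consecutive stored endpoints. The scan can therefore treat each such run as a single block, as in [ABC23], and it then takes time polynomial in the space used. We can now prove the main theorem.

**Theorem 4.5.** *There are one-pass $\epsilon$-DP algorithms with the following guarantees. Each error bound holds with probability at least $1-\beta$.*

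1. *If $n$ and $r$ are given in advance, then $O(\alpha^{-1}\log(|\mathcal X|/\beta)+\log n)$ bits suffice for*
$$\operatorname{err}(\hat x,r)\le\alpha\min\{r,n-r\}+O\!\left(\frac{\log(|\mathcal X|/\beta)}\epsilon\right).$$
2. *Fix $\theta\in[0,1]$. If $n$ is unknown and $r$ is given after the stream, then $O\big(\alpha^{-1}\log(2+\min\{1/\theta,\ \alpha\epsilon n/L\})\big)$ words suffice for*
$$\operatorname{err}(\hat x,r)\le\alpha\max\big\{\min\{r,n-r\},\ \theta n\big\}+O\!\left(\frac{\log(|\mathcal X|/\beta)}\epsilon\right).$$

With $\theta=0$, part 2 gives full relative error. With $\theta=1$ and $\alpha/2$ in place of $\alpha$, it returns an $\alpha$-approximate quantile in $O(1/\alpha)$ words once $n=\Omega(L/(\alpha\epsilon))$. This is the setting and the stream length of the main theorem of [ABC23].

*Proof.* Let $K$ be the least power of four with $K\ge116/\alpha$. Reversing the order of $\mathcal X$ exchanges the targets $r$ and $n-r$, so we may assume $r\le n/2$. In part 2 we maintain the structure for both orders.

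For part 1, if $\epsilon<1/n$ then any fixed output will do. Otherwise apply Lemma 4.4 with $b$ the least power of two that is at least $\max\{16/\epsilon,\ r/(KL)\}$. Then $57Lb\le\alpha r+O(L/\epsilon)$. Since $b=O(n)$ and $J^2=O(K)$, the space is $O(KL+\log n)$ bits.

For part 2, use one copy of Lemma 4.4 for each power of two $b\ge16/\epsilon$. Copy $b$ skips the first $Lb$ items and is created only after them. It is deleted once the current length $t$ satisfies $\theta t>KLb$.

At the end, take the least $b\ge16/\epsilon$ with $KLb\ge\max\{r,\theta n\}$. If $n\le Lb$, output 1. Otherwise copy $b$ exists, and we query it with target $\min\{r,n-Lb\}$. The skipped items add at most $Lb$ to the error. In both cases the error is at most $58Lb\le\alpha\max\{r,\theta n\}+O(L/\epsilon)$. At most one copy is queried, and it is chosen from $n$ and $r$ alone, so the algorithm is $\epsilon$-DP.

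At time $t$, the existing copies have $\max\{16/\epsilon,\theta t/(KL)\}\le b<t/L$. There are $O(\log(2+\min\{1/\theta,\alpha\epsilon t/L\}))$ copies with $b\le t/(KL)$, and each uses $O(KL+\log t)$ bits. There are $O(J)$ other copies. Their terms $t/b$ form a geometric series, so together they use $O(KL+LJ^3+J\log t)$ bits, which is $O(K)$ words. ∎

*Remark.* For $\epsilon>1$, repeat each item $\lceil\epsilon\rceil$ times, scale the target accordingly, and use privacy parameter $\epsilon/\lceil\epsilon\rceil$. By group privacy the theorem still holds, with $\log(\epsilon n)$ in place of $\log n$.

### 4.2 `DPTreeDigest`: Binary Tree Based Approach

We first handle one scale, consisting of all targets up to $K\Delta$, where $\Delta=Lb$. Set
$$m=8K,\quad H=1+\log m,\quad G=\lceil\log(m/\beta)\rceil+5,\quad\Lambda=HG,\quad\lambda=\Delta/G.$$
Let $w$ be the largest power of two that is at most $\max\{1,\min\{b,\Delta/(4\Lambda^2)\}\}$. Then $b/w\le\max\{1,8\Lambda^2/L\}$. Lemmas 4.6–4.8 assume that
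$$\Delta\ge200(L+\Lambda)/\epsilon.\tag{6}$$
Let $\sigma(u)=1/(1+e^{-u})$. Logistic noise of scale $\lambda$ has density $\lambda^{-1}\sigma(u/\lambda)\sigma(-u/\lambda)$. We use it instead of Laplace noise because it is smooth.

> **Algorithm 2: `DPTreeDigest`, ideal version for one scale**
>
> 1. Build the multilevel sketch. Independently, run a $b$-digest, and let $V$ be its set of closed nodes.
> 2. Start from $T=V$. Working downward, consider each node outside $V$ that is the root or a child of a node of $T$, and add it to $T$ with probability $1/64$.
> 3. Set $z_0=1$. For $k=1,\dots,m$, let $z_k$ be the left endpoint of the $(kL)$-th node of $T$ in preorder, or $U$ if there is no such node.
> 4. For each dyadic interval $\nu=(k,k']\subseteq(0,m]$, define $\chi_\nu(Y)=Y(z_{k'}-1)-Y(z_k-1)$. Add independent logistic noise of scale $\lambda$ to $\chi_\nu(\hat R)$, and round to an integer.
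> 5. Let $\tilde y_k$ be the sum of the at most $H$ noisy values in the dyadic decomposition of $(0,k]$, with $\tilde y_0=0$.
> 6. For each target $r=\min\{u\Delta,n\}$, $u=1,\dots,K$, output $z_k$ for the largest $k$ with $\tilde y_k\le r$.

**Lemma 4.6.** *Algorithm 2 is $\epsilon/2$-DP.*

*Proof.* We first show that $T$ is private, by a one-sided form of amplification by sampling [KLNRS11]. The growth in step 2 is subcritical, so $T$ is almost surely finite. For a rooted subtree $T\supseteq V$, we have $\Pr[T\mid V]=64^{-|T\setminus V|}c(T)$, where $c(T)$ depends only on $T$.

An inserted item leaves $V$ unchanged with probability $1-1/b$. Otherwise it adds one node to $V$, by Lemma 3.4(2) with unit capacities, and this multiplies $\Pr[T\mid V]$ by at most 64. So an insertion multiplies $\Pr[T]$ by a factor in $[1-1/b,\ 1+63/b]$. Hence $T$ is $(65L/\Delta)$-DP.

Now fix $T$. Let $f(Y)$ be the density of a fixed vector $(o_\nu)$ of unrounded noisy values. With $u_\nu=(o_\nu-\chi_\nu(Y))/\lambda$,
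$$\partial_df=\frac1\lambda\sum_\nu\big(f\sigma(u_\nu)-f\sigma(-u_\nu)\big)\chi_\nu(d).$$
Define the seminorm $\|d\|_*=\sum_\nu|\chi_\nu(d)|$. A step affects at most one interval of each length, so its seminorm is at most $H$. Together with Lemma 3.4(2), this gives
$$\|\psi\|_*\le H,\qquad\|\eta_{ij}\|_*\le2Hw_j,\qquad\sum_i\|d_{ij}\|_*\le4H(h+1).$$
The logarithm of $f\sigma(\pm u_\nu)$ is $(2/\lambda)$-Lipschitz in this seminorm, and $\sigma(u)+\sigma(-u)=1$. If $w_j>1$, then $w\le\Delta/(4\Lambda^2)$, so $4Hw_j/\lambda\le1$. Therefore
$$|\partial_{d_{ij}}f(Y_s+\eta_{ij})-\partial_{d_{ij}}f(Y_s)|\le\frac{\|d_{ij}\|_*}\lambda\cdot\frac{8Hw_j}\lambda\,f(Y_s).$$
Since $H/\lambda=\Lambda/\Delta$, Lemma 4.1 yields
$$\frac{|p'(s)|}{p(s)}\le\frac\Lambda\Delta+\frac{32(h+1)\Lambda^2}{\Delta^2}\sum_{j:w_j>1}w_j\le\frac{\Lambda+11L}\Delta.$$
The sketch is independent of $T$. By composition and (6), the total loss is at most $(87L+2\Lambda)/\Delta\le\epsilon/2$. ∎

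**Lemma 4.7.** *For every $\tau\ge0$,*
$$\Pr[R(z_m-1)>2(mL+\tau)b]\le e^{-\tau}.\tag{7}$$
*Moreover, with probability at least $1-\beta/4$, all outputs of Algorithm 2 have error $O(\Delta)$.*

*Proof.* Here "closers" refers to the separate $b$-digest. Let $x$ be least with $R(x)>2(mL+\tau)b$. If there is no such $x$, then (7) is trivial. If $z_m>x$, then fewer than $mL$ nodes of $T$ have left endpoint at most $x$. So fewer than $mL$ closers have value at most $x$, and (1) gives (7).

We next establish three events.

*(a) Each open interval $(z_k,z_{k+1})$ contains fewer than $16\Delta$ items.* A closer with value in this interval closes a node that either straddles $z_k$ or has its left endpoint in the interval. There are at most $h+L\le2L$ such nodes in $T$. By (1), except with probability $U^2e^{-6L}\le e^{-L}$, every interval with at least $16\Delta$ items has more than $2L$ closers.

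*(b) $R(z_m)\ge\min\{n,K\Delta\}$.* Let $x<U$ be largest with $R(x)<\min\{n,K\Delta\}$. By (1), except with probability $e^{-L}$, at most $h+2KL+L\le mL/2$ closed nodes have left endpoint at most $x$. Fix such a $V$. If $z_m\le x$, then the first $mL$ nodes of $T$ form a rooted subtree with at least half of its nodes outside $V$. There are at most $4^{mL}$ rooted subtrees of that size. So this has probability at most $4^{mL}64^{-mL/2}\le e^{-L}$.

*(c) $|\tilde y_k-R(z_k-1)|=O(\Delta)$ for all $k$.* By (3) and (7) with $\tau=L$, we have $|\hat R(z_k-1)-R(z_k-1)|=O(\Delta)$ for all $k$, except with probability $(4U+1)e^{-L}$. A logistic variable $Z$ of scale $\lambda$ has $\mathbb Ee^{\pm Z/2\lambda}=\pi/2<2$. So except with probability $2me^{-G}$, the noise in every $\tilde y_k$ is at most $2\lambda(H+G)\le4\Delta$. Rounding adds at most $H\le\Delta$.

The failure probabilities sum to less than $\beta/4$. Assume that all three events hold, and let $z_k$ be the output for target $r$. By (c), $R(z_k-1)\le r+O(\Delta)$. If $k=m$, then $R(z_k)\ge r$ by (b). Otherwise $\tilde y_{k+1}>r$, and (a) and (c) give $R(z_k)\ge R(z_{k+1}-1)-16\Delta\ge r-O(\Delta)$. ∎

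**Lemma 4.8.** *Suppose $K,b=O(n)$. There is a one-pass $\epsilon$-DP algorithm that, with probability at least $1-\beta$, answers all $K$ targets of Algorithm 2 with error $O(\Delta)$. It uses $O(K\log(2+\Lambda^2/L))$ words.*

*Proof.* Let $\tau=\lceil\log(48U^K/(\epsilon\beta))\rceil=O(KL+\log b)$ and $M=2(mL+\tau)$. Maintain the sketch by Lemma 3.7, which fits in the stated space.

Steps 2 and 3 need only the first $mL$ nodes of $V$ in preorder. These form a rooted subtree and take $O(mL)$ bits. To maintain them, let each closer add the first unstored node on its path, and delete the last node in preorder whenever the size exceeds $mL$. If the added node had been deleted earlier, it is last and is deleted again, as it should be. After the stream, generate the first $mL$ nodes of $T$ in preorder.

By (7) and Lemma 3.7, we have $z_m-1\le\zeta$ except with probability $2e^{-\tau}$. In that case all the values needed in step 4 are available. Otherwise we return a fixed output.

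Sample the $O(m)$ rounded noise values one at a time, by inverting their distribution function with $O(\tau+\log\Delta)$ bits of precision and truncating at magnitude $O(\lambda\tau)$. Each result takes $O(1)$ words, and the total variation cost is at most $e^{-\tau}$. The overall distance from Algorithm 2 is at most $3e^{-\tau}\le\epsilon\beta/(16U^K)$. Now apply Lemma 3.2 with $\mathcal O=\mathcal X^K$. ∎

**Theorem 4.9.** *Given $n$, a one-pass $\epsilon$-DP algorithm can release a summary that determines an answer $\hat x_r$ for every rank $r$. With probability at least $1-\beta$, for all $r$ simultaneously,*
$$\operatorname{err}(\hat x_r,r)\le\alpha\min\{r,n-r\}+O\!\left(\frac{\log(|\mathcal X|/\beta)+\log\frac2\alpha\,\log\frac2{\alpha\beta}}\epsilon\right).$$
*The algorithm uses $O(\gamma S/\alpha)$ words, where*
$$S=\log\Big(2+\frac{\alpha\epsilon n}L\Big),\qquad\gamma=\log\Big(2+\frac{\log^4(2S/(\alpha\beta))}{\log|\mathcal X|}\Big).$$

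*Proof.* We may assume $\alpha\ge1/n$. Let $K=\Theta(1/\alpha)$ be a sufficiently large power of four. Let $\Delta^*=C(L+\Lambda)/\epsilon$ for a large constant $C$. If $\Delta^*>n$, any fixed output will do.

For $s=0,1,\dots$, set $\epsilon_s=\epsilon/(4(s+1)^2)$ and $\beta_s=\beta/(4(s+1)^2)$. Let $L_s,\Lambda_s$ be the values of $L,\Lambda$ for $\beta_s$. Let $b_s$ be the least power of two with $\Delta_s:=L_sb_s\ge2^s\Delta^*$. Since $(L_s+\Lambda_s)/\epsilon_s=O((s+1)^3(L+\Lambda)/\epsilon)$, condition (6) holds at every scale when $C$ is large enough.

Run Lemma 4.8 independently for both orders of $\mathcal X$, and for each $s$ up to the first with $2^sK\Delta^*\ge n$. There are $O(S)$ copies, and each uses $O(\gamma K)$ words. Their privacy parameters sum to less than $\epsilon$, and their failure probabilities sum to less than $\beta$.

For $r\le n/2$, take the least $s$ with $r\le2^sK\Delta^*$. Some target at scale $s$ is within $\Delta_s$ of $r$. Its answer has error $O(\Delta_s)=O(\Delta^*+r/K)$, which is at most $\alpha r+O(\Delta^*)$. For $r>n/2$, use the reversed order. ∎

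## 5 Lower Bounds

The following bounds use the standard packing [HT10] and encoding [CKLTV23, GSW24] arguments. We include them to make precise the sense in which Theorem 4.5 is optimal.

**Proposition 5.1.** *Let $\Delta\ge0$ be an integer, and consider an algorithm that succeeds with probability at least $1-\beta$ on every stream of length $n$.*

1. *Let $s=2\Delta+2\le r\le n/2$. If the algorithm is $\epsilon$-DP and has error at most $\Delta$ for target $r$, then $s\ge\epsilon^{-1}\ln\frac{(U-1)(1-\beta)}\beta$.*
2. *For the same $r$ and $s$, let $k=\lfloor r/s\rfloor$ and assume $k\le U$. If the algorithm makes one pass and has error at most $\Delta$ for target $r$, then it uses at least $k(\frac23\log\lfloor U/k\rfloor-1)$ bits.*
3. *Let $\alpha\le1/5$, $r_0=\lceil(\Delta+1)/\alpha\rceil$ and $k=\lfloor\log_{1+10\alpha}(n/(2r_0))\rfloor$, and assume $1\le k\le U$. If the algorithm makes one pass and has error at most $\alpha r+\Delta$ for any target $r\le n/2$ given afterwards, then the bound of part 2 holds with this $k$.*

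*Proof.* For part 1, take $r-s/2$ copies of 1, then $s$ copies of $y$, and fill up with copies of $U$. The only correct answer is $y$, and any two such streams differ in $s$ positions. Group privacy gives $\beta\ge(U-1)(1-\beta)e^{-\epsilon s}$.

For parts 2 and 3, choose $y_1<\dots<y_k$ independently and uniformly from $k$ disjoint blocks of $\lfloor U/k\rfloor$ consecutive elements. By Fano's inequality and independence, it suffices to recover any one $y_a$ from the memory state with probability $2/3$.

In part 2, feed $s$ copies of each $y_a$ and record the state. To recover $y_a$, append $r-(a-\frac12)s$ copies of 1 and fill up with copies of $U$. The only correct answer is $y_a$.

In part 3, let $r_a=r_{a-1}+2\lceil4\alpha r_{a-1}\rceil\le(1+10\alpha)r_{a-1}$. Feed $r_0$ copies of 1, then $r_a-r_{a-1}$ copies of each $y_a$, and fill up with copies of $U$. At the target $(r_{a-1}+r_a)/2$, the allowed error is below $3\alpha r_{a-1}$. So again the only correct answer is $y_a$. ∎

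Part 1 shows that the additive term $\epsilon^{-1}\log(|\mathcal X|/\beta)$ is necessary. For the space bounds, suppose that $n$ and $1/\beta$ are at most polynomial in $U$, and that $k\le\sqrt U$. Part 2 then gives $\Omega(1/\alpha)$ words whenever the relative term of the error dominates. Part 3 gives $\Omega(S/\alpha)$ words once $\alpha\epsilon n/L$ exceeds a large constant. Both bounds match Theorem 4.5, and neither uses privacy.

## 6 Conclusion & Future Work

For a single quantile, relative error, optimal memory and optimal privacy error can be achieved together. Several questions remain.

**All quantiles:** Theorem 4.9 loses the factor $\gamma$ in space. It arises because the tree mechanism needs $w<b$, which lengthens the counters. We do not know whether this factor is necessary.

**Approximate privacy:** Offline, $(\epsilon,\delta)$-DP allows an additive error that depends on the universe only through $\log^*|\mathcal X|$. Can this be combined with relative error in $O(1/\alpha)$ words?

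**Continual observation:** Our mechanisms publish once. It would be interesting to track a tail quantile throughout the stream in the same space.

## Appendix A: The Multilevel Sketch in Bounded Space

This appendix proves Lemma 3.7. Let $\kappa=b/w$.

### A.1 The Sketch

Call a node *visible* if it is the root or a child of a closed node. A visible node $v$ of digest $j$ carries a bit that says whether it is closed, and two counters:

- $a_v$ counts the items placed at $v$ with $\xi_{ij}=1$.
- $a'_v$ counts the items placed at $v$ with $\xi_{i,j-1}=1$. It is absent for $j=0$.

Regrouping Definition 3.5 by digest gives
$$\hat R(x)=\sum_{j=0}^J\ \sum_{v\text{ in digest }j,\ \ell(v)\le x}\big(w_ja_v-w_{j-1}a'_v\big).$$

The *$x$-part* of the sketch consists of the visible nodes with $\ell(v)\le x$. In each digest these form a rooted subtree, whose shape is determined by $x$ and the closed bits. We list the nodes in preorder with self-delimiting counters, at a cost of $O(1+\log(1+a_v)+\log(1+a'_v))$ bits per node. The algorithm stores the $\zeta$-part, starting from $\zeta=U$.

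### A.2 Insert

To insert item $i$, draw its bits $\xi_{ij}$. In each digest $j$, walk down from the root through the closed nodes that contain $x_i$. If the walk reaches a node with left endpoint above $\zeta$, the item does not affect the stored part of that digest. Otherwise, update the counters of the first non-closed node, and close that node with probability $1/B_j$. When a node closes, add those of its children whose left endpoint is at most $\zeta$. The workspace is $O(h+J+\log(tb))$ bits.

### A.3 Compress

After item $t$, lower $\zeta$ as little as necessary for the $\zeta$-part to fit in
$$C\big(\min\{t/b,M\}+hJ^2+\tau+\log t\big)\log(2\kappa)$$
bits, where $C$ is a large constant. The $0$-part is empty, so this is always possible, and the space bound holds by construction.

Let $x$ be the largest element with $R(x)\le Mb$ in the final stream. It remains to show that, with probability at least $1-e^{-\tau}$, the $x$-part fits at all times.

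Fix a time $t$. Let $\rho b$ be the number of items at most $x$ so far, so that $\rho\le\min\{t/b,M\}$. Let $n_j$ be the number of nodes of the $x$-part in digest $j$. For a counter $a$ in digest $j$,
$$\log(1+a)\le3j+\log\kappa+\frac{2a}{8^j\kappa}.$$
The $x$-part therefore takes
$$O\Big(\log(2\kappa)\sum_j(j+1)n_j+A+A'\Big)\tag{8}$$
bits, where $A=\sum_j\sum_va_v/(8^j\kappa)$ is summed over the $x$-part, and $A'$ is defined likewise from the counters $a'_v$. Put $u=\tau+2\ln t+2$.

*Nodes.* Let $N_j$ be the number of closers of digest $j$ with value at most $x$. A closed node of the $x$-part either straddles $x$ or was closed by such an item. Hence $n_j\le1+2(h+N_j)$. The $N_j$ are independent binomial variables with means $\rho2^{-j}$, so
$$\mathbb E\exp\Big(\tfrac12\sum_j(j+1)N_j\Big)\le\exp\Big(\rho\sum_j2^{-j}e^{(j+1)/2}\Big)\le e^{10\rho}.$$
Except with probability $e^{-u}$, we get $\sum_j(j+1)n_j=O(\rho+hJ^2+u)$.

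*Counters.* Let $D_j$ be the total capacity of the nodes that straddle $x$ in digest $j$. By (2), $\sum_jD_j/B_j\le2((J+1)h+u)$ except with probability $e^{-u}$.

Condition on the capacities. At most $\rho b+D_j$ items lie in the $x$-part of digest $j$. Also $8^j\kappa w_j\ge B_j$ and $w_{j-1}\ge w_j$. So each of $A$ and $A'$ is a sum of independent $[0,1]$-valued variables with mean at most $\sum_j(\rho b+D_j)/B_j$. By (1), both are $O(\rho+hJ+u)$ except with probability $2e^{-u}$.

For large enough $C$, the quantity (8) is thus within the budget at time $t$, except with probability $4e^{-u}$. Finally, $\sum_{t\ge1}4e^{-\tau-2}t^{-2}\le e^{-\tau}$. ∎
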